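# Soft-max boosting can forget: a sharp sampling threshold for realizable problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Soft-max boosting minimizes the expected binary loss of a stochastic decision rule. Its convergence analysis uses the exact functional gradient. In practice, each weak classifier and each step size are computed from $M$ input-label pairs drawn from the current rule, and by default $M$ is the number $N$ of examples. We determine how large $M$ must be, in the worst case, for realizable problems with a fixed number $K$ of labels, at most $\exp(N^{1/3})$ weak classifiers, and a weak learner that fits its sample exactly. There is a sharp threshold at $M/N=K\ln K-(K-1)\ln(K-1)$. For any fixed ratio $M/N$, the training risk first falls to $o(1)$. Above the threshold, it stays there for $\exp(N^{1/3})$ rounds, however ties are broken. Below the threshold, which includes the default, we construct a class of polylogarithmic VC dimension and a fixed tie-breaking order for which the risk then climbs to $1-o(1)$ within $N^2$ rounds. These statements hold with probability tending to one as $N$ grows. We also show that order $N\ln N$ samples per round are necessary and sufficient to guarantee, with high probability, that the risk converges to zero.

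## 1 Introduction

Boosting is usually a functional gradient descent on a convex surrogate of the classification error [11,7]. Soft-max boosting (sm-boost), proposed by Geist [6], descends instead on the error of a stochastic decision rule, which is smooth but not convex. Geist proves that the gradient vanishes under an edge assumption. He argues informally that the limit should be a good one, and leaves its quality as an open question.

That proof concerns a descent along the projection of the exact gradient. The experiments of [6] use a sampled version, in the spirit of stochastic gradient boosting [5]. In each round, $M$ examples are drawn, each with a label sampled from the current decision rule, and this sample determines both the direction and the length of the step. The suggested default is $M=N$. We ask which values of $M$ allow a guarantee on the quality of the solution.

We work in a favorable case. The weak class $\mathcal F$ contains a perfect one-versus-all classifier for each label, and the weak learner solves its problem exactly. With exact gradients, the training risk would decrease to zero. For the sampled algorithm, let

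$$C_*=K\ln K-(K-1)\ln(K-1),$$

and let $M=\lceil CN\rceil$, with $K$ and $C$ fixed. The following statements hold with probability tending to one as $N\to\infty$.

- For any $C>0$, if $\ln|\mathcal F|\le N^{1/3}$, the risk first falls to $o(1)$. If $C>C_*$, it remains $o(1)$ until round $\exp(N^{1/3})$ (Th. 1).
- If $C<C_*$, then for every data set with at least $N/(2K)$ examples per class, there is an ordered class with $\ln|\mathcal F|=O(\ln^8N)$ that has the following property. When ties are broken by this order, the risk is $1-o(1)$ from round $N^2$ to round $\exp(\ln^{3/2}N)$ (Th. 3). For classes of this size, the time $N^2$ is optimal up to logarithmic factors.

Since $C_*\ge2\ln2>1$, the default is below the threshold for every $K$. The algorithm can thus learn a noiseless problem and then move to a nearly worst decision rule, although every weak classifier it uses is perfect on its sample. For an infinite horizon, the worst-case requirement is $M=\Theta(N\ln N)$ (Th. 2 and Th. 4). For large $N$, this exceeds the $NK$ coordinates of the exact gradient.

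Sec. 2 describes the algorithm and relates the question to earlier work. Sec. 3 develops the tools. Sec. 4 proves the guarantees, and Sec. 5 gives the matching examples. Sec. 6 lists what remains open.

## 2 Problem statement

Let $(x_i,y_i)_{1\le i\le N}$ be a data set with distinct inputs and labels in $\{1,\dots,K\}$, where $K\ge2$. It is *balanced* if each class has at least $N/(2K)$ examples. A score function $\psi$ defines a decision rule and its empirical risk:

$$g_{iz}=\frac{e^{\psi(x_i,z)}}{\sum_{z'}e^{\psi(x_i,z')}},\qquad p_i=g_{iy_i},\qquad R=\frac1N\sum_{i=1}^N(1-p_i).$$

A pair $(i,z)$ is *right* if $z=y_i$, and *wrong* otherwise. For the binary loss, its centered cost $\bar c_{iz}$ is $-(1-p_i)$ if it is right and $p_i$ if it is wrong. Its *weight* is $w_{iz}=|\bar c_{iz}|\in(0,1)$.

### 2.1 The sampled algorithm

Let $\mathcal F$ be a class of $\pm1$-valued classifiers, identified with their restrictions to the inputs. Put $d=\ln|\mathcal F|$, so that the VC dimension is at most $d/\ln2$. Alg. 1 is Alg. 2 of [6] with the choices made in Sec. 5.1 of that paper: one weak classifier per label, and the empirical edge as step size.

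> **Algorithm 1: sampled sm-boost**
>
> Start from $\psi=0$. For $t=1,2,\dots$:
> 1. Draw $M$ independent pairs $(i_j,z_j)$ from $\pi(i,z)=g_{iz}/N$.
> 2. For each label $z$, choose $f_z\in\mathcal F$ maximizing $\sum_{j:z_j=z}\bar c_{i_jz}f_z(x_{i_j})$.
> 3. Set $s_t=\frac1M\sum_j\bar c_{i_jz_j}f_{z_j}(x_{i_j})$.
> 4. Replace $\psi(x,z)$ by $\psi(x,z)-s_tf_z(x)$.

Our guarantees allow any choice among the maximizers in step 2, even one that depends on the whole past. In our examples, $\mathcal F$ is a fixed list, common to all labels, and the first maximizer is chosen.

**Definition 1** Let $f_z^\circ(x_i)=-1$ if $y_i=z$, and $f_z^\circ(x_i)=+1$ otherwise. The problem is *realizable* if $f_z^\circ\in\mathcal F$ for every $z$.

We assume realizability throughout. The maximizers for label $z$ are then exactly the classifiers that agree with $f_z^\circ$ on the examples drawn with label $z$. Hence $s_t\in(0,1)$ is the average weight of the drawn pairs. Its conditional mean is

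$$W_t=\sum_{i,z}\pi(i,z)w_{iz}=\frac2N\sum_{i=1}^Np_i(1-p_i),$$

evaluated at the start of round $t$.

Let $E_z=\{i:f_z(x_i)\ne f_z^\circ(x_i)\}$ be the error set of the classifier chosen for $z$. For a wrong pair, let $v_{iz}=\psi(x_i,z)-\psi(x_i,y_i)$. Then $g_{iz}=p_ie^{v_{iz}}\le e^{v_{iz}}$ and $p_i\le e^{-v_{iz}}$. In one round, $v_{iz}$ changes by

$$\Delta v_{iz}=2s\left(\mathbb 1_{\{i\in E_{y_i}\}}+\mathbb 1_{\{i\in E_z\}}-1\right).\tag{1}$$

Time $t$ means the end of round $t$. We write $R_t$ for the risk at that time and $S_t=\sum_{k\le t}s_k$. Expectations concerning one round are conditional on the past. The positive constants $A$ and $c$ may change from line to line. They depend only on $K$, and on $C$ when $M=\lceil CN\rceil$. The number $N$ is always large enough in terms of the fixed parameters.

### 2.2 Motivation

Eq. (1) suggests where a threshold might lie. The quantity $v_{iz}$ must fall when both $(i,y_i)$ and $(i,z)$ are drawn, and it can rise only when neither is drawn. If the step were independent of these events, its largest possible drift would be about proportional to $e^{-Cp_i}+e^{-Cg_{iz}}-1$. The average of this expression over the wrong labels is positive for all decision rules exactly when $C<C_*$.

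This informal computation does not show that a small class can do much harm. A classifier from such a class that fits its sample is nearly perfect under $\pi$, so it can work against only a few examples at a time. Examples that have been misled tend to recover, and the steps vanish as the rule becomes deterministic. Moreover, a fixed list cannot remember which example it was misleading. Most of Sec. 5 deals with these obstacles.

Earlier analyses of sampling in boosting concern other algorithms. When examples are drawn according to AdaBoost-type weights, a sample size governed by the VC dimension and the edge is enough; see for instance [3]. Subsampled regression boosting is studied in [4,15]. Ustimenko and Prokhorenkova [14] obtain global guarantees for non-convex losses by adding Gaussian noise and shrinkage, in the limit of small steps. Specially designed weak learners have been used to show that guarantees for AdaBoost are tight [13].

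The closest negative results come from stochastic optimization. Taking the sign of an unbiased gradient can destroy convergence [10]. With actions sampled from the current policy, natural and normalized policy gradients can commit to a suboptimal action with positive probability [2,12]. The failure studied here occurs after the risk has become nearly optimal. It has probability tending to one, affects nearly all examples, and disappears at an explicit sample size.

## 3 A drift approach

We first compute what one round does on average, and then show that long sequences of rounds follow these averages.

### 3.1 One round

For a set $Q$ of pairs, let $U_Q$ be the indicator that no pair of $Q$ is drawn, and let $W_Q=\sum_{(i,z)\in Q}\pi(i,z)w_{iz}\le\pi(Q)$. Let $\xi_i=\sum_zg_{iz}\mathbb 1_{\{i\in E_z\}}$. The average $\bar\xi=\frac1N\sum_i\xi_i$ is the error, under $\pi$, of the chosen classifiers.

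**Lemma 1** *In each round, and for each $\eta>0$:*

*(a) each of the events $s>2W+\eta$ and $s<W/2-\eta$ has probability at most $e^{-M\eta}$;*

*(b) $\mathbb E[sU_Q]=(1-\pi(Q))^{M-1}(W-W_Q)$;*

*(c) the event $\bar\xi>\eta$ has probability at most $e^{Kd-M\eta}$;*

*(d) $\Delta p_i\ge2s\left(e^{-4}p_i(1-p_i)-e^2\xi_i\right)$.*

*Proof* The variable $Ms$ is a sum of $M$ independent variables in $[0,1]$, each of mean $W$. Thus $\mathbb Ee^{Ms}\le e^{2MW}$ and $\mathbb Ee^{-Ms}\le e^{-MW/2}$, and Markov's inequality gives (a).

By symmetry, $s$ can be replaced in $\mathbb E[sU_Q]$ by the weight of the first draw. Independence then gives (b).

Part (c) is the Occam bound [1]. There are $e^{Kd}$ tuples of classifiers, and a tuple whose error exceeds $\eta$ fits the sample with probability at most $e^{-M\eta}$.

For (d), let the step grow continuously from $0$ to $s\le1$. By Eq. (1), the derivative of $p_i$ along this path is

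$$2p_i\sum_{z\ne y_i}g_{iz}\left(1-\mathbb 1_{\{i\in E_{y_i}\}}-\mathbb 1_{\{i\in E_z\}}\right)\ge2p_i(1-p_i)-2\xi_i,$$

with all probabilities evaluated at the current point. Each of them stays within a factor $e^2$ of its initial value. Integrating proves (d). □

When $M=\lceil CN\rceil$ and $\pi(Q)=O(1/N)$, the first factor in (b) equals $e^{-CN\pi(Q)}+o(1)$, uniformly in $Q$.

### 3.2 The critical ratio

**Lemma 2** *Consider one example, with probability $p$ on the right label and $g_z$ on each wrong label $z$. Put $q_z=g_z/(1-p)$ and $\ell=\ln\frac{1-p}p$. Sums are over the wrong labels.*

*(a) For every $C>0$,*

$$e^{-Cp}+\frac1{K-1}\sum_ze^{-Cg_z}\ge e^{(C_*-C)/K}.$$

*(b) If $C>C_*$, there are $a<b$ and $\kappa_0>0$, depending only on $C$ and $K$, such that*

$$e^{-Cp}+\sum_zq_ze^{-Cg_z}\le1-\kappa_0\qquad\text{whenever }\ell\in[a,b].$$

*Proof* The left-hand side of (a) is a sum of $K$ terms with product $e^{-C}(K-1)^{-(K-1)}$. The inequality of arithmetic and geometric means gives the claim.

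For (b), put $u=C(1-p)$. If $u\le2$, the function $q\mapsto qe^{-uq}$ is concave on $[0,1]$. The left-hand side is then at most $e^{u-C}+e^{-u/(K-1)}$.

Let $u_*=(K-1)\ln\frac K{K-1}$. Then $0<u_*<1$ and $C_*=\ln K+u_*$. At $u=u_*$, the bound equals $e^{u_*-C}+\frac{K-1}K$, which is less than $1$ since $C>C_*$. By continuity, it is bounded away from $1$ on an interval around $u_*$. □

### 3.3 Many rounds

Call round $t$ *calm* if $W_t\le N^{-1/2}$. The next lemma is a standard exponential-moment estimate, of the kind used in drift analysis [8].

**Lemma 3** *Fix $\varepsilon\in(0,1)$, and let $M=\lceil CN\rceil$ and $T\le\exp(N^{1/3})$. Let $(Z_t)$ be adapted, with $0\le Z_t\le4s_t$, and let $\mu_t$ be its conditional mean. With probability $1-e^{-\Omega(\sqrt N)}$, every interval $I\subseteq[1,T]$ of calm rounds satisfies*

$$\Big|\sum_{t\in I}(Z_t-\mu_t)\Big|\le\varepsilon\Big(1+\sum_{t\in I}\mu_t\Big).$$

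*Proof* Put $B=12N^{-1/2}$. Let $Z'_t=\min(Z_t,B)$ in calm rounds and $Z'_t=0$ in the others, and let $\mu'_t$ be its conditional mean. In a calm round, Lemma 1(a) shows that $Z'_t\ne Z_t$ with probability at most $e^{-C\sqrt N}$. Hence $0\le\mu_t-\mu'_t\le4e^{-C\sqrt N}$ in such a round.

For $\lambda=\pm\varepsilon/B$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives

$$\mathbb Ee^{\lambda Z'_t}\le\exp\left(\lambda\mu'_t+|\lambda|\varepsilon\mu'_t\right).$$

Multiply over a fixed interval and apply Markov's inequality. The event $|\sum(Z'_t-\mu'_t)|>\varepsilon/2+\varepsilon\sum\mu'_t$ then has probability at most $2e^{-\varepsilon^2/(2B)}$. A union bound over the intervals, and over the calm rounds with $Z'_t\ne Z_t$, finishes the proof, since $4Te^{-C\sqrt N}\le\varepsilon/2$. □

## 4 Analysis

The first guarantee says that learning takes place at every sampling ratio, and that it lasts if the ratio exceeds $C_*$.

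**Theorem 1** *Fix $K\ge2$ and $C>0$, and let $M=\lceil CN\rceil$. Consider a realizable problem with $d\le N^{1/3}$ and any tie-breaking rule. Let $N\le T\le\exp(N^{1/3})$ and $\eta=(Kd+2\ln T)/M$. For large $N$, with probability at least $1-4/T$, every $1\le t\le T$ satisfies*

$$R_t\le A\Big(\frac1t+\eta\ln N+t\eta^2\Big).\tag{2}$$

*If $C>C_*$, the same holds with the bound*

$$R_t\le A\Big(\frac1t+\eta\ln N\Big).\tag{3}$$

*Proof* Note that $1/N\le\eta\le AN^{-2/3}$. By Lemma 1, with probability at least $1-3/T$, all rounds up to $T$ satisfy $\bar\xi\le\eta$ and $W/2-\eta\le s\le2W+\eta$. We work on this event. Averaging Lemma 1(d) gives $R_{t-1}-R_t\ge s_t(e^{-4}W_t-2e^2\eta)$. Therefore

$$\begin{aligned}W_t\ge4e^6\eta&\ \Longrightarrow\ R_{t-1}-R_t\ge\tfrac12e^{-4}s_tW_t\ \text{ and }\ s_t\ge W_t/4,\\ W_t<4e^6\eta&\ \Longrightarrow\ R_t-R_{t-1}\le A\eta^2.\end{aligned}\tag{4}$$

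*Learning.* Put $S_*=4e^4K\ln N$ and $\delta=8e^2K\eta S_*$. Let $t_0$ be the first time at which $R_t\le\delta$, or $T$ if there is none. We show by induction that $S_t\le S_*$ for $t<t_0$.

Suppose that $t\le t_0$ and $S_{t-1}\le S_*$. Each $p_i$ starts at $1/K$. By Lemma 1(d), the sum of its decreases so far is at most $2e^2\eta S_*$ on average over $i$. So at most a fraction $\delta/2$ of the examples have $p_i<1/(2K)$, and

$$W_t\ge\frac{R_{t-1}-\delta/2}K\ge\frac{R_{t-1}}{2K}\ge4e^6\eta.$$

Eq. (4) gives $R_t\le R_{t-1}(1-s_t/(4e^4K))$. The same holds in the earlier rounds, so $R_t\le\exp(-S_t/(4e^4K))$. If $t<t_0$, then $R_t>\delta\ge1/N$, and hence $S_t\le S_*$.

These rounds also satisfy $s_t\ge R_{t-1}/(8K)$. Thus $R_t\le R_{t-1}-cR_{t-1}^2$, which gives $R_t\le A/t$ for $t\le t_0$. After $t_0$, each round adds at most $A\eta^2$ to the risk. This proves Eq. (2).

*Retention.* Let $C>C_*$, and take $a,b,\kappa_0$ from Lemma 2(b). Put $\ell_i=\ln\frac{1-p_i}{p_i}$, so that $|\Delta\ell_i|\le2s$. Apply Lemma 3 to the sequences $s$ and $\Delta\ell_i+2s$, with $\varepsilon<\min\{\kappa_0/6,(b-a)/4\}$. The additional failure probability is below $1/T$.

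Let $G$ be the set of examples with $\ell_i\le a$ at time $t_0$. We may assume that $R_{t_0}\le\delta$, so at most a fraction $(1+e^{-a})\delta$ of the examples lie outside $G$. Let $t_1$ be the first later time at which some $i\in G$ has $\ell_i>b$, or $T$ if there is none. For $t_0<t\le t_1$,

$$W_t\ge\frac2{1+e^b}\left(R_{t-1}-(1+e^{-a})\delta\right).$$

By Eq. (4), the risk decreases whenever it exceeds a suitable multiple of $\delta$, and it never rises by more than $A\eta^2$. Hence $R_t\le A\delta$ on $[t_0,t_1]$. Since $W_t\le2R_{t-1}$, the rounds in $(t_0,t_1]$ are calm.

It remains to exclude that $\ell_i>b$ at time $t_1$ for some $i\in G$. Write $q_z=g_{iz}/(1-p_i)$. The numbers $\Delta v_{iz}$ lie in an interval of length $2s$. Hoeffding's lemma and Eq. (1) give

$$\Delta\ell_i=\ln\sum_{z\ne y_i}q_ze^{\Delta v_{iz}}\le2s\Big(U_{\{(i,y_i)\}}+\sum_{z\ne y_i}q_zU_{\{(i,z)\}}-1\Big)+\frac{s^2}2.$$

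In a calm round, $\mathbb Es^2\le W^2+W/M=o(W)$. Lemmas 1(b) and 2(b) therefore give $\mathbb E\Delta\ell_i\le-\kappa_0W$ whenever $\ell_i\in[a,b]$.

Let $r\ge t_0$ be the last time before $t_1$ at which $\ell_i\le a$, and put $V=\sum_{r<t\le t_1}W_t$. The drift bound holds in all these rounds except the first, whose drift is at most $2W=o(1)$. By Lemma 3,

$$\ell_i(t_1)-\ell_i(r)\le-\kappa_0V+o(1)+\varepsilon(1+4V)+2\varepsilon(1+V)<b-a.$$

This is a contradiction. Thus $t_1=T$, and Eq. (3) follows. □

If $d$ is polylogarithmic in $N$, Eq. (2) with $T=N^2$ shows that the risk cannot return to a constant level before round $N^2/\operatorname{polylog}N$. Sec. 5 shows that it can return by round $N^2$ when $C<C_*$.

With a logarithmic factor more samples, the restrictions on the horizon and on the class both disappear.

**Theorem 2** *Fix $K\ge2$, let $N$ be large, and let $M\ge6(K+1)N\ln N$. For every realizable problem and every tie-breaking rule, $R_t\to0$ with probability at least $1-A/N^2$.*

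*Proof* Let $o_i=(1-p_i)/p_i=\sum_{z\ne y_i}e^{v_{iz}}$ and $\bar o=\max_io_i$. Initially $o_i=K-1$. Stop the process when $\bar o>K$. Until then, $p_i\ge1/(K+1)$, so $(1-p_i/N)^{M-1}\le N^{-5}$. Also $W\le2\bar o$.

The quantity $o_i$ can increase only if its right pair is not drawn, and then by at most $\bar o(e^{2s}-1)\le7\bar os$. By Lemma 1(b), the sum of the increases in one round has mean at most $14\bar o^2N^{-4}$.

Now choose a wrong pair with $e^{v_{iz}}\ge\bar o/K$. If both $(i,z)$ and $(i,y_i)$ are drawn, $o_i$ falls by at least $(\bar o/K)(1-e^{-2s})\ge\bar os/(2K)$. Replacing $s$ by the weight of the first draw gives

$$\mathbb E\left[s\mathbb 1_{\{\text{both are drawn}\}}\right]\ge\pi(i,z)w_{iz}(1-N^{-5})\ge c\bar o/N.$$

So the sum of the decreases has mean at least $c\bar o^2/N$.

Let $J_+$ and $J_-$ be the expected total increase and decrease in the stopped process, up to any finite time. We have shown that $J_+\le AN^{-3}J_-$. The $o_i$ are positive, so $J_-\le KN+J_+$. Hence $J_+\le A/N^2$ and $J_-\le2KN$, uniformly in time.

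Stopping requires a total increase of at least $1$, so it has probability at most $A/N^2$. The bound on $J_-$ shows that the sum of $\bar o^2$ over the rounds before stopping is almost surely finite. If the process never stops, it follows that $R_t\le\bar o\to0$. □

## 5 Lower bounds

For a set $E$ of examples, let $f_{z,E}$ be $f_z^\circ$ with its sign reversed on $E$. In Secs. 5.1 to 5.3, the data set is balanced, $C<C_*$, and $M=\lceil CN\rceil$. We put

$$L=\ln N,\qquad T=\lfloor e^{L^{3/2}}\rfloor,\qquad\theta=\lceil L^2\rceil,\qquad n=\lfloor N/L\rfloor,\qquad n'=\lfloor N/L^5\rfloor.$$

### 5.1 The list of weak classifiers

In each class, set aside $n$ *anchors* and $n$ *reserve examples*. Cut the rest of the class into as few ordered *chains* of length at most $n'$ as possible. There are $O(L^5)$ chains in all.

For a label $z$, let $\mathcal E_z$ consist of the empty set and of all sets $E$ with the following properties.

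- $E$ contains no anchor, and no reserve example of class $z$.
- $E$ contains all but at most $\theta$ of the reserve examples of the other classes.
- On each chain of class $z$, $E$ is an initial segment, possibly empty.
- On each other chain, $E$ is a final segment, possibly empty, with at most $\theta$ examples removed.

The list $\mathcal F$ consists of all $f_{z,E}$ with $E\in\mathcal E_z$, in order of non-increasing $|E|$. The problem is realizable. Each chain contributes at most $(N+1)^{\theta+1}$ choices, so $d=O(L^8)$.

Suppose that a round draws the right pair of some anchor of class $z$. Then no $f_{z',E}$ with $z'\ne z$ is a maximizer for label $z$. So $E_z$ is the largest member of $\mathcal E_z$ that avoids the examples drawn with label $z$. This is the closure algorithm [9], applied to the sets on which the classifiers are correct.

We say that $z$ *overflows* if more than $\theta$ distinct reserve examples of other classes are drawn with label $z$. In that case $E_z=\emptyset$. Otherwise, counting only draws with label $z$, the set $E_z$ consists of:

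- the undrawn reserve examples of the other classes;
- on each chain of class $z$, the examples before the first drawn one (all of them if none is drawn);
- on each other chain, the undrawn examples that have at most $\theta$ drawn successors.

The three parts have separate roles. The anchors let one list serve all labels. The reserve first forces a period of perfect learning, and then keeps the steps from vanishing. The chains are forgotten from their first example to their last.

These classifiers can be small trees. If the inputs lie on a line and the classes are intervals, take all the parts to be intervals. Each member of $\mathcal F$ is then a decision tree with $O(L^7)$ leaves.

### 5.2 Typical rounds

Define the constants

$$\rho=e^{-C/4},\qquad\beta=\frac{1-\rho}7,\qquad\kappa=\min\{1,e^{(C_*-C)/K}-1\},\qquad\alpha=\frac{\kappa\beta}3.$$

They are positive, and $\alpha<1/2$. Let $t_0$ be the first time at which $e^{2S_t}>Cn/(4K\theta)$, and put $D=2S_{t_0}$. Since $s\le1$,

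$$e^D=\Theta(n/\theta)=\Theta(N/L^3),\qquad D=(1-o(1))L.$$

For a wrong pair and $t\ge t_0$, let

$$P_{iz}(t)=\sum_{t_0<k\le t}2s_k\,\mathbb 1_{\{(i,z)\text{ is drawn in round }k\}}.$$

Within a chain of class $y$, number the examples $1,2,\dots$, and let

$$\Lambda_i(t)=\sum_{t_0<k\le t}2s_k\,\mathbb 1_{\{\text{none of }(1,y),\dots,(i,y)\text{ is drawn in round }k\}}.$$

Thus $\Lambda_i$ accumulates the opportunities to mislead example $i$, and $P_{iz}$ accumulates the forced corrections.

Example $i$ is *asleep* while $\Lambda_i<(1-\alpha)D$, and *awake* afterwards. Let $\sigma_i$ be the time at which it wakes, with $\sigma_i=t_0$ for $i\le0$. As $\Lambda_i$ is non-increasing in $i$, the sleeping examples form a final segment of the chain.

**Lemma 4** *With probability $1-o(1)$, the following properties hold up to round $T$.*

*(a) Each round draws the right pair of some anchor of each class.*

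*(b) No pair with $g_{iz}\le T^{-4}$ is drawn.*

*(c) We have $t_0\le N$, and every label overflows in rounds $1,\dots,t_0$. In particular, all $v_{iz}$ equal $-D$ at time $t_0$.*

*(d) After $t_0$, the steps of the rounds in which some label overflows sum to at most $A$.*

*(e) In each chain, $\Lambda_i(t)=0$ for $t_0\le t\le\sigma_{i-\theta}$.*

*(f) In each chain and each round after $t_0$, the sleeping examples satisfy $\sum(1-p_i)=o(1)$, and at most $\theta/2$ of their wrong pairs are drawn.*

*Proof* We bound the probability that a given round is the first in which something fails. Each bound will be at most $Ne^{-cL^2}$ or $MKT^{-4}$, so the sum over $T$ rounds tends to zero.

(a) No anchor has yet belonged to an error set, so all anchors have $p_i\ge1/K$. The failure probability is at most $Ke^{-Cn/K}$.

(b) These pairs have total probability at most $KT^{-4}$ in each draw.

(c) At the start of a round $t\le t_0$, all $v_{iz}$ equal $-2S_{t-1}$. Hence $g_{iz}\ge4\theta/(Cn)$ for every wrong pair. Fix $z$. While at most $\theta$ reserve examples of other classes have been drawn with label $z$, each draw finds a new one with probability at least $2\theta/(CN)$. Comparison with a binomial variable of mean at least $2\theta$ shows that $z$ overflows except with probability $e^{-\theta/4}$.

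In these rounds $W\ge cL^3/N$. By Lemma 1(a), $s\ge W/4$ except with probability $e^{-cL^3}$. As $S_t\le L$ for $t<t_0$, this gives $t_0\le N$.

(d) Let $O_z$ be the sum of the steps since $t_0$ in which $z$ overflowed. A reserve example is never in the error set of its own label. By Eq. (1), the reserve examples of other classes satisfy $v_{iz}\le-D-2O_z$. The expected number of their draws with label $z$ is thus at most $A\theta e^{-2O_z}$. Once $O_z$ exceeds a constant, this is at most $\theta/2$, and another overflow has probability at most $e^{-\theta/6}$.

(e) By Eq. (1) and the description of the error sets, every chain example satisfies

$$v_{iz}\le-D+\Lambda_i-P_{iz}.\tag{5}$$

A sleeping example therefore has $v_{iz}\le-\alpha D$ and $p_i\ge1/2$. If $i-\theta$ is asleep, $\Lambda_i$ increases only when none of the right pairs of $i-\theta,\dots,i$ is drawn. This has probability at most $e^{-C\theta/2}$.

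(f) By (e), all but the first $\theta$ sleeping examples have $\Lambda_i=0$. Eq. (5) bounds the sum by $K(\theta e^{-\alpha D}+n'e^{-D})=o(1)$. The expected number of draws of their wrong pairs is then at most $1$. More than $\theta/2$ such draws occur with probability at most $e^{-c\theta}$. □

On this event, Eq. (5) is nearly an equality. Its two sides have the same increment when no label overflows and at most $\theta$ successors of $i$ are drawn with label $z$. In an overflow round, the increments differ by at most $4s$. Therefore, *if no round in $(t_0,t]$ draws more than $\theta$ successors of $i$ with label $z$*, then

$$v_{iz}(t)\ge-D+\Lambda_i(t)-P_{iz}(t)-A.\tag{6}$$

In the same way, every reserve example satisfies

$$-D-P_{iz}(t)-A\le v_{iz}(t)\le-D.\tag{7}$$

### 5.3 Forgetting

Fix $\varepsilon\in(0,\kappa/8]$ such that $e^{-C/3}(1+\varepsilon)/(1-\varepsilon)\le\rho$. We work on the event of Lemma 4, intersected with the events of Lemma 3 for $s$ and for the increments of all $\Lambda_i$ and $P_{iz}$. There are $O(N)$ such sequences, so the intersection has probability $1-o(1)$.

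We measure time by the clock $V_t=\sum_{t_0<k\le t}W_k$. Let $t_1$ be the first time at which $V_t\ge e^D$, or $T$ if there is none. The *age* of an awake example is $V_t-V_{\sigma_i}$. The example is *young* while its age is below $L^2$, and *old* afterwards. Finally, put

$$m_i=\frac1{K-1}\sum_{z\ne y_i}v_{iz},\qquad\text{so that}\qquad p_i\le e^{-m_i}.$$

The next lemma says that the examples of a chain wake one at a time, and that each is misclassified before the next one wakes.

**Lemma 5** *On the event above, the following properties hold for every $t\in[t_0,t_1]$ and every chain.*

*(a) All rounds in $(t_0,t]$ satisfy $c\theta/N\le W\le N^{-1/2}$.*

*(b) If $i\ge1$ and $\sigma_{i+1}\le t$, then $V_{\sigma_{i+1}}-V_{\sigma_i}\ge\beta D$.*

*(c) If $i+1$ is an example of the chain and $\sigma_i\le t\le\sigma_{i+1}$, then $V_t-V_{\sigma_i}\le AD$.*

*(d) If $i$ is awake at time $t$, then $m_i(t)\ge\kappa\min\{V_t-V_{\sigma_i},L^2\}-2\alpha D$.*

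*Proof* We use induction on $t$, the case $t=t_0$ being immediate. At every time before $t$, properties (b) and (d) have three consequences. First, each chain has $O(L)$ young examples. Second, every old example has $p_i\le T^{-4}$, since $\kappa L^2-2\alpha D\ge4\ln T$. Third, an example of age at least $\beta D$ has $m_i\ge\alpha D$, so that in each chain

$$\sum_{i\text{ of age at least }\beta D}p_i\le O(L)e^{-\alpha D}+NT^{-4}=o(1).\tag{8}$$

*Proof of (a).* The anchors and the reserve contribute $O(\theta/N)$ to $W_t$. The sleeping examples contribute $o(L^5/N)$, the young ones $O(L^6/N)$, and the old ones at most $2T^{-4}$. Hence round $t$ is calm, and Lemma 3 applies up to time $t$.

In any round with $W\ge1/N$, Lemma 1(b) gives

$$\mathbb E\Delta P_{iz}\le2\pi(i,z)(MW+1)\le Ag_{iz}W.\tag{9}$$

A reserve example has $g_{iz}\le e^{-D}$, and $V_{t-1}<e^D$. By Eq. (9) and Lemma 3, it has $P_{iz}(t-1)\le A$. Eq. (7) then gives $p_i(1-p_i)\ge ce^{-D}$. Summing over the reserve yields $W_t\ge cne^{-D}/N\ge c\theta/N$. The only lower bound used for earlier rounds was $W\ge1/N$, so the constant does not deteriorate during the induction.

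In particular, $1/N=o(W)$ in all rounds up to $t$.

*Proof of (b).* In every round of $(t_0,\sigma_i]$, example $i+1$ starts asleep, so $p_{i+1}\ge1/2$. Lemma 1(b) gives

$$\mathbb E\Delta\Lambda_{i+1}\le\Big(1-\frac1{2N}\Big)^{M-1}\mathbb E\Delta\Lambda_i\le e^{-C/3}\,\mathbb E\Delta\Lambda_i.$$

By Lemma 3, $\Lambda_{i+1}(\sigma_i)\le\rho\Lambda_i(\sigma_i)+1\le\rho(1-\alpha)D+3$. So $\Lambda_{i+1}$ gains at least $(1-\rho)D/2-3$ between $\sigma_i$ and $\sigma_{i+1}$. This gain is at most twice the sum of the steps, hence at most $3(V_{\sigma_{i+1}}-V_{\sigma_i})+1$. Property (b) follows.

*Proof of (c).* Consider the rounds up to $t$ that start after the clock has passed $V_{\sigma_i}+\beta D$. By Eq. (8), the right pairs of $1,\dots,i+1$ then have total probability at most $(1+o(1))/N$. Lemma 1(b) gives $\mathbb E\Delta\Lambda_{i+1}\ge e^{-C}W$. Since $\Lambda_{i+1}(t)\le D+2$, Lemma 3 shows that these rounds advance the clock by at most $AD$.

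*Proof of (d).* First suppose that $i$ is not old at time $t-1$. In each round up to $t$, its awake successors are young, so there are $O(L)$ of them. Together with Lemma 4(f), this shows that at most $\theta$ of its successors are drawn with any wrong label. Hence Eq. (6) applies.

We claim that $P_{iz}(\sigma_i)\le A$. In the rounds up to $\sigma_{i-\theta}$, Lemma 4(e) and Eq. (5) give $g_{iz}\le e^{-D}$, and the clock advances by at most $e^D+1$. In the remaining rounds up to $\sigma_i$, we have $g_{iz}\le e^{-\alpha D}$, and by (c) the clock advances by at most $A\theta D$. Eq. (9) and Lemma 3 prove the claim.

After $\sigma_i$, all predecessors of $i$ have age at least $\beta D$, by (b). Eq. (8), Lemma 1(b) and Lemma 2(a) give

$$\begin{aligned}\mathbb E\Big[\Delta\Lambda_i-\frac1{K-1}\sum_{z\ne y_i}\Delta P_{iz}\Big]&=2W\Big(e^{-Cp_i}+\frac1{K-1}\sum_{z\ne y_i}e^{-Cg_{iz}}-1+o(1)\Big)\\&\ge(2\kappa-o(1))W.\end{aligned}$$

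Here the terms $W_Q$ of Lemma 1(b) are $O(1/N)=o(W)$. Combining this drift with Lemma 3, Eq. (6) and $\Lambda_i(\sigma_i)\ge(1-\alpha)D$, we obtain

$$m_i(t)\ge\kappa(V_t-V_{\sigma_i})-\alpha D-A.\tag{10}$$

This implies (d).

Now suppose that $i$ became old at a time $t'<t$. Eq. (10) at time $t'$ gives $m_i(t')\ge\kappa L^2-\alpha D-A$. In the rounds of $(t',t]$, example $i$ and all its predecessors are old. By Lemma 4(b), none of their right pairs is drawn. So $i\in E_{y_i}$ unless $y_i$ overflows, and by Eq. (1), $m_i$ can decrease only in overflow rounds. Lemma 4(d) bounds its total loss by $A$. Property (d) follows again. □

**Theorem 3** *Fix $K\ge2$ and $0<C<C_*$, and let $M=\lceil CN\rceil$. For every balanced data set with $N$ large, there is a list $\mathcal F$, with $\ln|\mathcal F|=O(\ln^8N)$, that makes the problem realizable and has the following property. If Alg. 1 always chooses the first maximizer, then with probability $1-o(1)$,*

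$$R_t\ge1-\frac{3K}{\ln N}\qquad\text{for all }N^2\le t\le\exp(\ln^{3/2}N).$$

*Proof* Take the list of Sec. 5.1. By Lemma 5(a), $t_1-t_0\le Ae^DN/\theta=O(N^2/L^5)$. So $t_1\le N^2<T$, and $V_{t_1}\ge e^D$.

By Lemma 5(c), every chain is entirely awake before the clock reaches $An'D=O(N/L^4)$. This is $o(e^D)$, so every chain example is old at time $t_1$.

The last paragraph of the proof of Lemma 5 uses only Lemma 4 and the bound (d) for old examples. It therefore remains valid up to time $T$. Thus every chain example has $p_i\le T^{-4}$ throughout $[t_1,T]$, and the risk is at least $(1-2Kn/N)(1-T^{-4})$. □

For this list, Th. 1 gives $R_N=O(\ln^{16}N/N)$ at round $N$, so the algorithm does learn the problem before it forgets. By Lemma 1(c), with high probability the classifiers chosen in every round up to $T$ have error $O(\ln^8N/N)$ under the distribution of their sample. Predicting the label of highest score does not repair the failure, since this rule also misclassifies every chain example.

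### 5.4 About the infinite horizon

A simpler list shows that the order $N\ln N$ in Th. 2 cannot be reduced.

**Theorem 4** *Fix $K\ge2$ and $\delta\in(0,1)$. Let $N$ be large and $N\le M\le(1-\delta)N\ln N$. For every balanced data set, there is a list of at most $N$ classifiers that makes the problem realizable and for which, if Alg. 1 always chooses the first maximizer, $\mathbb P(R_t\to0)=0$.*

*Proof* Let $G$ be a set of $\lfloor N/(4K)\rfloor$ examples of class $1$. List $f_{2,G}$ first, then the $f_{2,G\setminus\{i\}}$ for $i\in G$, then the $f_{1,\{i\}}$ for $i\in G$, and finally the $f_z^\circ$. Put $Y=\sum_{i\in G}v_{i2}$. If $R_t\to0$, then $Y\to-\infty$.

Call a round *regular* if it draws, for each class, the right pair of an example outside $G$. In such a round, the classifier chosen for label $z$ has the form $f_{z,E}$. Let $B$ be the event that some pair of $G\times\{1\}$ is not drawn, and let $\nu$ be the number of draws in $G\times\{2\}$. In a regular round, $|E_1|=\mathbb 1_B$ and $|G\setminus E_2|\le\nu+N\nu(\nu-1)$. By Eq. (1), every round satisfies

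$$\Delta Y\ge2s\left(\mathbb 1_B-\nu-N\nu(\nu-1)\right)-4Ns\,\mathbb 1_{\{\text{irregular}\}}.\tag{11}$$

Suppose that $R\le r_0=1/(20NM^2)$. Then all $p_i\ge1/2$, and $\pi(G\times\{2\})\le R\le W$. We estimate the terms of Eq. (11), replacing $s$ by the weight of the first draw where convenient.

The number of examples of $G$ missed by the last $M-1$ draws has mean $|G|(1-1/N)^{M-1}\ge cN^\delta$. Its variance is at most its mean, as the events of missing two different examples are negatively correlated. So it is at least $2$ with probability $1-o(1)$, and $\mathbb E[s\mathbb 1_B]\ge(1-o(1))W$.

The wrong pairs contribute exactly $W/2$ to $W$. Hence

$$\mathbb E[s\nu]\le\frac W2+MRW\le\frac{11}{20}W,\qquad\mathbb E[sN\nu(\nu-1)]\le NM^2R^2\le\frac W{20}.$$

Finally, $\mathbb E[s\mathbb 1_{\{\text{irregular}\}}]\le KW(1-\frac1{8K})^{M-1}=o(W/N)$. Altogether, $\mathbb E\Delta Y\ge W/2$.

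Since $|\Delta Y|\le2Ns$, the choice $\lambda=1/(8N^2)$ gives

$$\mathbb Ee^{-\lambda\Delta Y}\le1-\lambda W/2+4\lambda^2N^2W=1.$$

Start at any deterministic time and stop as soon as $R>r_0$. The stopped process $e^{-\lambda Y}$ is a nonnegative supermartingale, so it is almost surely bounded. On the event $R_t\to0$, one of these countably many processes never stops and tends to infinity. That event therefore has probability zero. □

If the classes and $G$ are intervals of a line, the classifiers of this list are trees with at most seven leaves.

## 6 Conclusion

On realizable problems, the worst-case behavior of sampled sm-boost is governed by the ratio $M/N$. For weak classes of size at most $\exp(N^{1/3})$, any fixed ratio is enough to learn. A ratio above $K\ln K-(K-1)\ln(K-1)$ preserves what has been learned for a very long time, and any fixed ratio below it can lose almost everything in $N^2$ rounds. Guaranteed convergence to zero risk takes a ratio of order $\ln N$. These results are compatible with the convergence theorem of [6], which relies on exact gradients. They show that its descent argument cannot be extended to the default sampled algorithm, even approximately, without a further assumption on the weak learner.

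The lower bounds are asymptotic and use a designed tie-breaking order. We do not claim that CART, as used in the experiments of [6], behaves in this way. It is open whether a fixed order on a class of bounded VC dimension can produce the forgetting of Th. 3. The case $C=C_*$ and the constant in front of $N\ln N$ are also undetermined. Finally, our guarantees concern the training risk and use realizability. The corresponding threshold under label noise, where sm-boost performs best empirically, remains to be found.
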